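# Conditional Lower Bounds for Posterior Approximation with Gaussian Kernel Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble can be viewed as a kernel density estimator (KDE) of a Bayesian posterior. Tiulpin and Blaschko proposed choosing its $M$ members greedily so as to minimize an $f$-divergence, and left open whether particular divergences allow better guarantees. We study this question for the fixed-bandwidth Gaussian kernel and an explicitly listed ground set. Assume that NP has no subexponential algorithms. We show that there is a $c>0$ such that, for every non-affine $f$ of polynomial growth and every small constant $\varepsilon$, no deterministic polynomial-time algorithm always comes within an additive $\varepsilon$ of the best $M$-member ensemble. This holds even if the algorithm may use $\varepsilon^{-c}M$ members with arbitrary weights, and the posterior is an explicit product distribution in logarithmic dimension. For the reverse KL divergence, greedy selection with exact marginal gains needs only $O(\varepsilon^{-1}\log(1/\varepsilon))M$ members, so a power of $1/\varepsilon$ is the right form for the overhead. We also show that the proposed guarantee relative to the worst $M$-member ensemble fails for Random Greedy. Under the stronger Almost-ETH hypothesis, no deterministic polynomial-time algorithm attains it with any positive constant.

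## 1 Introduction

Ensembles are a standard way to estimate predictive uncertainty, but independent training gives little control over how well their members represent the posterior. Tiulpin and Blaschko (2022) address this by treating ensemble construction as subset selection. They place a kernel at each member of a set $Z$ and minimize an $f$-divergence between the posterior $p$ and the resulting mixture $q_Z$.

They prove that this objective is supermodular and apply the Random Greedy algorithm of Buchbinder et al. (2014). Their equation (8) states the resulting guarantee as

$$
D_f(p\|q_{\hat Z})\le \gamma\min_{|Z|=M}D_f(p\|q_Z)+(1-\gamma)\max_{|Z|=M}D_f(p\|q_Z),\tag{1}
$$

with $\gamma\approx1/e$. They also note that the barrier of $0.491$ due to Oveis Gharan and Vondrák (2011) concerns general submodular functions, and that specific divergences might be easier.

There are reasons to hope for much more. The kernel used in their method is Gaussian, whereas hardness proofs for coverage problems rely on arbitrary set systems. The divergence is also convex in the mixture weights. One might therefore expect that optimized weights and a few extra members would make the problem tractable. This paper shows that, in the worst case, they do not.

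**Summary of the contributions.** Our lower bounds concern the fixed-bandwidth Gaussian kernel, an explicit ground set, and non-affine generators of polynomial growth.

1. Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, a deterministic polynomial-time algorithm needs more than $\varepsilon^{-c}M$ weighted members to guarantee a small additive error $\varepsilon$ (Theorem 1). In particular, there is no additive approximation scheme. For the reverse KL divergence, this holds even for a standard Gaussian posterior.
2. Random Greedy attains at most $\gamma=1/(M-1)^2$ in (1) for the reverse KL divergence. For each divergence considered, attaining any constant $\gamma>0$ is as hard as approximating Densest $k$-Subgraph within a constant (Theorem 2).

## 2 Preliminaries

### 2.1 Problem statement

An instance consists of a ground set $V\subset\mathbb Q^d$ of size $n$, an integer $M\le n$, and a target density $p$. The kernel at $v\in V$ is $K_v(z)=\varphi(z-v)$, where $\varphi$ is the standard Gaussian density. If a function is represented by its outputs on finitely many probe inputs, this is the kernel of Tiulpin and Blaschko up to rescaling.

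A *weighted ensemble* is a probability vector $\mu$ on $V$. Its *members* are the points of its support, and $q_\mu=\sum_v\mu_vK_v$. We write $q_Z$ when $\mu$ is uniform on $Z$, and set

$$
D_f(p\|q)=\int f(p/q)\,q,\qquad \mathrm{OPT}=\min_{Z\subseteq V,\ |Z|=M}D_f(p\|q_Z).
$$

**Definition 1 (Generators).** A convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ is *admissible* if it is not affine and $|f(v)|\le C(v^a+v^{-a})$ for some $C,a$. It is *regular* if, in addition, it is $C^3$ near $1$ and $f''(1)>0$.

Both KL divergences and the $\chi^2$, squared Hellinger and Jensen–Shannon divergences are regular. Total variation is admissible.

We use only the targets $p_{r,t}$, with $r$ rational, which have independent coordinates. The first $t$ coordinates have law $\frac12\mathcal N(r,1)+\frac12\mathcal N(-r,1)$, and the others have law $\mathcal N(0,1)$.

### 2.2 Complexity assumptions and notation

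The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ says that, for some $\zeta>0$, 3SAT instances of size $N$ cannot be decided in time $2^{O(N^\zeta)}$. The stronger *Almost-ETH* (Manurangsi, 2026) says that, for every $\delta>0$, 3SAT on $N$ variables cannot be decided in time $O(2^{N^{1-\delta}})$. Algorithms are deterministic unless stated otherwise.

For a vector-valued function $F$ on $\{\pm1\}^t$, let $\widehat F(S)=\mathbb E_x[F(x)\prod_{i\in S}x_i]$ and $\|F\|^2=\mathbb E_x|F(x)|^2$. Write $x^{i}$ for $x$ with coordinate $i$ flipped. The total influence of $F$ is

$$
I(F)=\sum_S|S|\,|\widehat F(S)|^2=\frac14\sum_i\mathbb E_x|F(x)-F(x^{i})|^2.\tag{2}
$$

## 3 Approximability of $f$-divergences with Gaussian kernels

### 3.1 Additive guarantees

**Main result.**

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. There is a $c>0$ with the following property. For every admissible $f$ and every sufficiently small constant $\varepsilon>0$, no polynomial-time algorithm always returns a weighted ensemble $\mu$ with at most $\varepsilon^{-c}M$ members and*

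$$
D_f(p\|q_\mu)\le\mathrm{OPT}+\varepsilon.
$$

*This holds for targets $p_{r,t}$ in dimension $d=O_\varepsilon(\log n)$. It also holds in each of the following cases:*

*(a) $f$ is regular, and the instance is promised to satisfy $\mathrm{OPT}\le\varepsilon^{1+c}$;*

*(b) $f(v)=-\ln v$, the reverse KL generator, and the target is $\mathcal N(0,I_d)$.*

The proof is in Section 4.3. By (a), no constant-factor approximation exists for regular $f$, even with a constant-factor increase in ensemble size. The same proof covers randomized algorithms under the randomized form of the assumption.

**The case of reverse KL divergence.** A routine convexity argument, included for comparison, shows that $\varepsilon^{-c}$ cannot be replaced by a superpolynomial function. For a nonnegative $q$, let $\Phi(q)=\int q\ln(q/p)$.

**Proposition 1.** *Let $f(v)=-\ln v$, let $p=p_{r,t}$, and let $\beta\ge1$ be an integer. Start from $q=0$, and add $\beta M$ times the term $K_v/(\beta M)$ that minimizes $\Phi$, allowing repetitions. The result satisfies*

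$$
D_f(p\|q)\le\mathrm{OPT}+\frac{1+\ln(1+\beta)}{\beta}.
$$

The proof is in Appendix A.6, which also treats estimated marginal gains.

### 3.2 Guarantees relative to the worst ensemble

Random Greedy repeatedly adds a uniformly random element among the $M$ unused elements of largest marginal gain. Partial ensembles keep the weight $1/M$ on each member.

**Theorem 2.** *Let the target be $\mathcal N(0,I_d)$.*

*(a) For the reverse KL divergence, every $M\ge3$ and every $\gamma\in(1/(M-1)^2,1]$, there is an instance with $n=3M$ on which every run of Random Greedy violates (1).*

*(b) Let $f$ be admissible. A polynomial-time algorithm that returns an $M$-subset satisfying (1), with $\gamma=\gamma(n)\in[1/n,1]$, yields a polynomial-time $2/\gamma$-approximation for Densest $k$-Subgraph on $n$ vertices. Under Almost-ETH, no such algorithm attains $\gamma=2^{-(\log n)^{1-\delta}}$ for any $\delta\in(0,1)$.*

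The proof is in Appendix A.5.

Theorem 2 is consistent with supermodularity. The analysis of Random Greedy needs an objective that is nonnegative on sets of other sizes too. The constant added to $-D_f$ must therefore dominate the divergence on those sets, and cannot be replaced by the maximum in (1).

## 4 Construction of the hard instances

Overlaps between Gaussian kernels are determined by Euclidean distances, which obstructs a direct reduction. If adjacent vertices of an expander are placed at bounded distance, then so are most pairs of vertices, and the kernels blur together. We use the hypercube instead. It can be scaled so that Gaussian noise confuses a vertex with vertices only a few coordinates away.

### 4.1 From divergences to noise stability

**A common local expansion.** Let $g(v)=vf(1/v)$, so that $D_f(p\|q)=\mathbb E_p\,g(q/p)$. Put $\sigma=0$ if $f$ is regular, and $\sigma=1$ otherwise. All centers will have last coordinate $\sigma$, which smooths the generator. With $G\sim\mathcal N(0,1)$, define

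$$
g_\sigma(v)=\mathbb E\,g\big(ve^{\sigma G-\sigma^2/2}\big),\qquad D_0=g_\sigma(1),\qquad h(v)=g_\sigma(v)-D_0-g_\sigma'(1)(v-1),
$$

and let $\kappa=h''(1)/2$. For regular $f$ we have $D_0=0$.

For $0<\theta\le1$ and a standard Gaussian vector $\omega$, let $\Lambda_u=\exp(\theta\langle u,\omega\rangle-\theta^2|u|^2/2)$. Constants in Lemmas 1 and 2 depend only on $f$, and $h'$ denotes the right derivative.

**Lemma 1.** *We have $\kappa>0$ and $\min(|v-1|,|v-1|^2)\le Ch(v)$. If $L=\sum_i\lambda_i\Lambda_{u_i}$ is a convex combination and $|u_i|,|u|\le2$, then*

$$
\mathbb E\,h(L)=\kappa\theta^2\Big|\sum_i\lambda_iu_i\Big|^2+O(\theta^3),\qquad \mathbb E[h'(L)\Lambda_u]=O(\theta^2).
$$

The proof is in Appendix A.1.

**Candidates on a cube.** Let $M=2^t$ and $1\le k\le t$. Suppose that each candidate $v$ has a *site* $x_v\in\{\pm1\}^t$ and a unit vector $u_v$, and that every site has a candidate. Call $\mu$ *balanced* if it gives each site total weight $1/M$. For balanced $\mu$, define

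$$
U_\mu(x)=M\sum_{v:\,x_v=x}\mu_vu_v,\qquad Q(\mu)=\sum_S4^{-|S|/k}\,|\widehat{U_\mu}(S)|^2.
$$

Choose $r>0$ so that $\rho=1-e^{-r^2/2}\,\mathbb E\operatorname{sech}(rG)$ satisfies

$$
\tfrac12\,4^{-t/k}\le\rho^t\le4^{-t/k}.\tag{3}
$$

Let $u'_v$ be vectors whose Gram matrix is entrywise within $\theta$ of that of the $u_v$. Place candidate $v$ at $(rx_v,\theta u'_v,\sigma)$, and take $p=p_{r,t}$.

**Lemma 2.** *(a) If $\mu$ is balanced, then $D_f(p\|q_\mu)-D_0\le\kappa\theta^2Q(\mu)+C\theta^3$.*

*(b) From any $\mu$ one can compute in polynomial time a balanced $\bar\mu$ with at most $M$ additional members. If $D_f(p\|q_\mu)-D_0\le\theta^2$, then*

$$
D_f(p\|q_\mu)-D_0\ge\tfrac\kappa2\,\theta^2Q(\bar\mu)-C\,4^{t/k}\theta^3.
$$

The proof is in Appendix A.2.

### 4.2 Encoding satisfiability on the cube

**Grid systems.** Let $\mathbb K=\mathbb F_2^m$ and $k=2^m$. For $\xi\in\mathbb K^s$, the *line* $\ell_b(\xi)$ consists of the points that agree with $\xi$ outside coordinate $b$. A *grid system* consists of an alphabet $\Sigma$ and a nonempty set $R_\xi\subseteq\Sigma^s$ for each point $\xi$. An assignment $A$ of symbols to lines *satisfies* $\xi$ if $(A(\ell_b(\xi)))_{b\le s}\in R_\xi$.

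**Lemma 3.** *There is an absolute constant $C_0$ such that, for every fixed $s\ge2$, there is an $\eta\in(0,1)$ with the following property. A 3SAT formula of size $N$ can be mapped, in time $2^{O(N^{C_0/s})}$, to a grid system with $32s^3/\eta\le k=O(N^{C_0/s})$ and $|\Sigma|=2^{10sk}$. If the formula is satisfiable, some assignment satisfies every point. Otherwise, every assignment violates at least an $\eta$ fraction of the points.*

The proof is in Appendix A.3.

**One copy.** Index the coordinates of $X=\{\pm1\}^{sk}$ by pairs $(b,i)\in[s]\times\mathbb K$. Define the syndrome $\mathrm{syn}(x)\in\mathbb K^s$ by

$$
\mathrm{syn}(x)_b=\sum_{i:\,x_{b,i}=-1}i.
$$

Flipping coordinate $(b,i)$ adds $i$ to the $b$-th entry of the syndrome.

A *label* at $x$ is an element $a\in R_{\mathrm{syn}(x)}$. A *feature* is a pair consisting of a line and a symbol. Let $e(x,a)$ be the unit vector with entry $s^{-1/2}$ at the $s$ features $(\ell_b(\mathrm{syn}(x)),a_b)$ and zero elsewhere.

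**Many copies.** For an integer $T$, let $t=skT$. A candidate consists of a site $\mathbf x=(x_1,\dots,x_T)\in X^T$ and a tuple $\mathbf a$ containing a label $a^j$ at each $x_j$. Its unit vector is

$$
u_{\mathbf x,\mathbf a}=\chi(\mathbf x)\,e(\mathbf x,\mathbf a),\qquad e(\mathbf x,\mathbf a)=\bigotimes_{j=1}^Te(x_j,a^j),
$$

where $\chi$ is the product of all $t$ coordinates. The sign $\chi$ makes consistent labels at neighboring sites cancel in the mixture. Set

$$
Q_0=2^{-(s+1)T},\qquad\tau=\eta/(32s^2).
$$

**Lemma 4.** *If the formula is satisfiable, some ensemble with one candidate per site has $Q\le Q_0$. Otherwise, every balanced $\mu$ with at most $\beta M$ members has*

$$
Q(\mu)\ge Q_0\,2^{\tau T}\beta^{-10s}.
$$

The proof is in Appendix A.4. The gap grows exponentially in $T$, while extra members reduce it only by a fixed power of $\beta$.

### 4.3 Proof of Theorem 1

**Parameters.** Let $\zeta$ be as in Section 2.2. Fix a perfect square $s\ge4$ with $C_0/s\le\zeta$, and put $c=\tau/(300s^2)$. These choices do not depend on $f$. Define

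$$
\theta=2^{-5sT},\qquad\beta=2^{\tau T/(20s)},\qquad\varepsilon_T=\theta^2Q_0\,2^{\tau T/4}=2^{-(11s+1-\tau/4)T}.
$$

Given $\varepsilon$, choose $T$ with $\varepsilon_{T+1}<\varepsilon\le\varepsilon_T$. Then $\varepsilon^{-c}\le2^{\tau(T+1)/(25s)}$. For small $\varepsilon$, the constant $T$ is large enough that

$$
\varepsilon^{-c}+1\le\beta,\qquad C4^{sT}\theta^3\le\theta^2Q_0,\qquad(\kappa+1)\theta^2Q_0\le\varepsilon^{1+c},\qquad2\varepsilon_T\le\theta^2.\tag{4}
$$

**Size of the instance.** There are $2^{O(k)}$ candidates and $2^{O(k)}$ feature tuples. By Hoeffding's inequality, a greedy search assigns to the feature tuples vectors in $\{\pm1/\sqrt{d'}\}^{d'}$ whose pairwise inner products are at most $\theta s^{-T}$ in absolute value. Here $d'=O(k)$ is a perfect square, and the search takes time $2^{O(k)}$.

Extend this assignment linearly to obtain rational vectors $u'_v$. Each $u_v$ has $\ell_1$-norm $s^{T/2}$, so Gram entries change by at most $\theta$. Distinct candidates at one site have $|u'_v-u'_{v'}|^2\ge2/s-4\theta>0$, so all centers are distinct. Since $n\ge2^t$, the dimension is $t+d'+1=O(\log n)$.

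The function $r\mapsto\rho$ is increasing and $2$-Lipschitz, starts at $0$, and satisfies $1-\rho\le e^{-r^2/2}$. Condition (3) allows an interval of values of $\rho$ of length $\Omega(1/t)$. Hence a suitable rational $r$ can be found in time $\mathrm{poly}(t)$.

**Deciding the formula.** Suppose that the algorithm excluded by the theorem exists. Run it for its polynomial time bound, and reject unless it returns an ensemble $\mu$ with at most $\varepsilon^{-c}M$ members. Compute $\bar\mu$, which has at most $\beta M$ members.

If the formula is satisfiable, Lemmas 2(a) and 4 together with (4) give

$$
\mathrm{OPT}-D_0\le(\kappa+1)\theta^2Q_0\le\varepsilon^{1+c}.
$$

For regular $f$, this verifies the promise in (a). The output satisfies $D_f(p\|q_\mu)-D_0\le2\varepsilon_T\le\theta^2$. Lemma 2(b) then gives $\frac\kappa2\theta^2Q(\bar\mu)\le3\varepsilon_T$, that is,

$$
Q(\bar\mu)\le(6/\kappa)\,Q_0\,2^{\tau T/4}.
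$$

If the formula is unsatisfiable, Lemma 4 gives $Q(\bar\mu)\ge Q_0\,2^{\tau T/2}$.

For large $T$, computing $Q(\bar\mu)$ within a factor of $2$ separates the two cases. This decides 3SAT in time $2^{O(N^\zeta)}$, a contradiction.

**The Gaussian target.** For (b), note that

$$
\mathrm{KL}(q_\mu\|\varphi)=\mathrm{KL}(q_\mu\|p_{r,t})+\mathbb E_{q_\mu}\sum_{i\le t}\big(\ln\cosh(rz_i)-r^2/2\big).
$$

The last term is independent of $\mu$, because $\cosh$ is even and the first $t$ coordinates of every center are $\pm r$. The two targets therefore give the same additive errors. ∎

## 5 Related work

**Coverage and sparse approximation.** Tight hardness results are known for maximum coverage (Feige, 1998), channel coding (Barman and Fawzi, 2018) and concave coverage (Barman, Fawzi and Fermé, 2021). Makarychev and Sviridenko (2014) give rounding algorithms for convex functions of weighted sums. Foster, Karloff and Thaler (2015) show that sparse regression stays hard when both sparsity and accuracy are relaxed, which is the result closest in form to Theorem 1. These lower bounds use freely designed set systems, channels or matrices. Our components must all be translates of one Gaussian.

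**Gaussian mixtures.** Tosh and Dasgupta (2018) prove that maximum likelihood estimation for spherical Gaussian mixtures is NP-hard, by a reduction from $k$-means. For likelihood objectives, moving points apart magnifies a gap. This mechanism is unavailable for bounded divergences, and the overlap between kernels disappears under it. We know of no earlier constant additive hardness for Gaussian kernel selection in reverse KL, Hellinger distance or total variation. Ma, Wu and Yang (2024) study how many components a good approximation needs. In our satisfiable instances a good small approximation exists, and the obstacle is finding it.

**Greedy mixtures.** Proposition 1 follows the style of Li and Barron (1999) and of boosting variational inference (Guo et al., 2016). It uses the supermodularity observed by Tiulpin and Blaschko, and we claim no novelty for its method.

**Proof techniques.** Lemma 3 uses the routing of Beneš (1965), a standard tool in probabilistically checkable proofs (Polishchuk and Spielman, 1994). Packing many bits into one symbol, at the cost of a subexponential reduction, is familiar from Aaronson, Impagliazzo and Moshkovitz (2014). Khot and Naor (2006) exploit the fact that functions of a syndrome have their Fourier support in the dual code. Agarwal, Kindler, Kolla and Trevisan (2014) prove integrality gaps for constraint problems on the hypercube. The entropy step in Lemma 4 is a form of Han's inequality.

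## 6 Discussion

Under the stated assumptions, the Gaussian kernel does not make ensemble selection approximable to arbitrary accuracy, and neither do optimized weights. Additional members help, but their number must grow polynomially in the inverse error.

The results have several limitations. First, the reduction has subexponential size, so Theorem 1 assumes more than $\mathrm P\ne\mathrm{NP}$.

Second, the exponent $c$ is small and depends on $\zeta$. For the reverse KL divergence, we have not closed the gap between $c$ and $1$.

Third, these are worst-case results with a fixed bandwidth, an explicit ground set and growing $M$. They do not describe the posterior of a particular network architecture.

Finally, the instances in Theorem 2 forbid repeated members, and their best and worst divergences are very close. That theorem concerns the form of (1). The constant additive gap comes from Theorem 1.

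## A Proofs

### A.1 Proof of Lemma 1

The function $g$ is convex, non-affine and of polynomial growth at $0$ and $\infty$. If $\sigma=0$, it is $C^3$ near $1$ with $g''(1)=f''(1)>0$.

If $\sigma=1$, let $l$ be the density of $e^{G-1/2}$. Then $g_1(v)=\int g(y)\,l(y/v)\,v^{-1}dy$ is smooth, convex and of polynomial growth. Integration by parts gives

$$
g_1''(1)=\int g(y)\,(y^2l(y))''\,dy=\int y^2l(y)\,g''(dy)>0,
$$

since $g''$ is a nonzero positive measure.

In both cases $h$ is convex, with $h(1)=h'(1)=0$ and $h''(1)>0$. This gives the stated lower bound on $h$. Comparing $h'(v)$ with difference quotients on $[v/2,v]$ and $[v,2v]$ shows that $h'$ also has polynomial growth. By Taylor's theorem, for some $a\ge1$,

$$
|h(v)-\kappa(v-1)^2|\le C|v-1|^3(v^a+v^{-a}),
$$

$$
|h'(v)-2\kappa(v-1)|\le C|v-1|^2(v^a+v^{-a}).
$$

For each fixed $j\ge1$, we have $\mathbb E|\Lambda_u-1|^j=O(\theta^j)$ and $\mathbb E\Lambda_u^{\pm j}=O(1)$. Jensen's inequality gives the same bounds for $L$. Since $\mathbb EL=1$, Hölder's inequality yields

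$$
\mathbb Eh(L)=\kappa\,\mathbb E(L-1)^2+O(\theta^3),
$$

$$
\mathbb E[h'(L)\Lambda_u]=2\kappa\,\mathbb E[(L-1)(\Lambda_u-1)]+O(\theta^2)=O(\theta^2).
$$

Finally,

$$
\mathbb E(L-1)^2=\sum_{i,j}\lambda_i\lambda_j\big(e^{\theta^2\langle u_i,u_j\rangle}-1\big)=\theta^2\Big|\sum_i\lambda_iu_i\Big|^2+O(\theta^4).\qquad∎
$$

### A.2 Proof of Lemma 2

Write a sample from $p$ as $(y,\omega,G)$, with $y\in\mathbb R^t$. Define

$$
w_x(y)=\frac{\varphi(y-rx)}{\sum_{x'}\varphi(y-rx')},\qquad L_\mu=M\sum_v\mu_v\,w_{x_v}(y)\,\Lambda_{u'_v}.
$$

Then $q_\mu/p=e^{\sigma G-\sigma^2/2}L_\mu$, $\mathbb Ew_x=1/M$ and $\mathbb EL_\mu=1$. All positive and negative moments of $L_\mu$ are finite. Integrating out $G$ gives

$$
D_f(p\|q_\mu)=D_0+\mathbb Eh(L_\mu).
$$

The matrix $P(x,x')=M\,\mathbb E[w_xw_{x'}]$ is the $t$-th tensor power of a symmetric stochastic $2\times2$ matrix. The off-diagonal entry of that matrix is

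$$
\int\frac{\varphi(y-r)\varphi(y+r)}{\varphi(y-r)+\varphi(y+r)}\,dy=\frac{1-\rho}2.
$$

Hence $P$ multiplies the character indexed by $S$ by $\rho^{|S|}$, and $P^{-1}$ has $\ell_1$ operator norm $\rho^{-t}$.

**Balanced ensembles.** If $\mu$ is balanced, the coefficients $M\mu_vw_{x_v}(y)$ sum to one for every $y$. Apply Lemma 1 conditionally on $y$. Replacing $u'_v$ by $u_v$ costs another $O(\theta^3)$, so

$$
\mathbb Eh(L_\mu)=\kappa\theta^2\,\mathbb E_y\Big|\sum_xw_xU_\mu(x)\Big|^2+O(\theta^3)=\kappa\theta^2\sum_S\rho^{|S|}|\widehat{U_\mu}(S)|^2+O(\theta^3).\tag{5}
$$

By (3), the last sum lies between $Q(\mu)/2$ and $Q(\mu)$. This proves (a).

**Arbitrary ensembles.** To obtain $\bar\mu$, rescale the weights at each occupied site to total $1/M$, and put weight $1/M$ on one candidate at each empty site. With $\delta(x)=M\sum_{v:x_v=x}\mu_v-1$, we have $\|\mu-\bar\mu\|_1=\mathbb E_x|\delta(x)|$.

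Suppose that $\mathbb Eh(L_\mu)\le\theta^2$. The lower bound on $h$ and the Cauchy–Schwarz inequality give $\mathbb E|L_\mu-1|=O(\theta)$. Since $(P\delta)(x)=M\,\mathbb E[w_x(L_\mu-1)]$,

$$
\|\mu-\bar\mu\|_1\le\rho^{-t}\,\mathbb E_x|(P\delta)(x)|\le\rho^{-t}\,\mathbb E|L_\mu-1|=O(4^{t/k}\theta).
$$

Convexity of $h$ and the second estimate of Lemma 1 now give

$$
\mathbb Eh(L_\mu)-\mathbb Eh(L_{\bar\mu})\ge\sum_v(\mu_v-\bar\mu_v)\,\mathbb E_y\Big[Mw_{x_v}\,\mathbb E_\omega\big[h'(L_{\bar\mu})\Lambda_{u'_v}\big]\Big]\ge-C\theta^2\|\mu-\bar\mu\|_1.
$$

Applying (5) to $\bar\mu$ proves (b). ∎

### A.3 Proof of Lemma 3

We use the following form of the PCP theorem (Feige, 1998, Section 2.1). There are an $\eta_0>0$ and a polynomial-time reduction from 3SAT to formulas in which each clause has three distinct variables and each variable occurs five times. The reduction preserves satisfiability. For an unsatisfiable input, every assignment falsifies at least an $\eta_0$ fraction of the output clauses.

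Let $N'=O(N^{C_0})$ be the number of clauses, and put $\eta=\eta_0/(10s2^s)$. Taking disjoint copies if necessary, assume $N'\ge(32s^3/\eta)^s$. Let $k$ be the least power of two with $k^s\ge N'$, so that $k^s<2^sN'$.

**Routing.** Every permutation of $\mathbb K^s$ can be performed in $2s-1$ rounds, each of which permutes points within the lines of one direction. The case $s=1$ is immediate. For $s>1$, join the source line and the destination line of each point, both taken in direction $1$. This gives a $k$-regular bipartite multigraph, which splits into $k$ perfect matchings. Move each point in direction $1$ to the layer indexed by its matching, route inside each layer by induction, and move in direction $1$ again.

Place the variables at distinct grid points, and likewise the clauses. Split the variable–clause incidence graph into five matchings, extend each to a permutation, and route these permutations. Each incidence becomes a path from a variable to a clause. Each point lies on at most $10s$ paths, and each line carries at most $10sk$ path steps.

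**Constraints.** The symbol of a line holds one bit for each step it carries. The set $R_\xi$ imposes three conditions:

- consecutive steps of a path that meet at $\xi$ have equal bits;
- the first bits of the paths from a variable placed at $\xi$ agree;
- the last bits of the paths to a clause placed at $\xi$ satisfy that clause.

Any truth assignment gives each step the value of its variable. A truth assignment satisfying the clause at $\xi$, if there is one, shows that $R_\xi\ne\emptyset$. A truth assignment satisfying the whole formula satisfies all points.

Conversely, given an assignment to lines, read each variable from the first step of one of its paths. Every falsified clause has a violated point on one of its three paths. For an unsatisfiable formula, at least $\eta_0N'/(10s)\ge\eta k^s$ points are therefore violated. ∎

### A.4 Proof of Lemma 4

For balanced $\mu$, let $\nu_{\mathbf x}$ be the conditional distribution of the label tuple at site $\mathbf x$. Put $F(\mathbf x)=\mathbb E_{\mathbf a\sim\nu_{\mathbf x}}e(\mathbf x,\mathbf a)$, so that $U_\mu=\chi F$. Multiplication by $\chi$ replaces each Fourier index by its complement, and hence

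$$
Q(\mu)=4^{-sT}\sum_S4^{|S|/k}|\widehat F(S)|^2.\tag{6}
$$

**The satisfiable case.** Take all labels from an assignment that satisfies every point. In one copy, each entry of $e(x,a)$ is then a constant multiple of the indicator that $\mathrm{syn}(x)$ lies on a fixed line. It depends on only $s-1$ entries of the syndrome.

A character of $\mathrm{syn}(x)_b$ has the form $\prod_{i:\langle\lambda,i\rangle=1}x_{b,i}$ with $\lambda\in\mathbb K$, so its degree is $0$ or $k/2$. Thus $F$ has degree at most $T(s-1)k/2$. Since $\|F\|=1$, equation (6) gives $Q\le Q_0$.

From now on the formula is unsatisfiable.

**Step 1: one copy.** Let $\psi(x,a)\ge0$ be arbitrary weights on the labels of one copy. Define

$$
W(x)=\sum_a\psi(x,a)\,e(x,a),\qquad\psi_*(x)=\max_a\psi(x,a),\qquad\Delta=\|W\|^2-\|\psi_*\|^2.
$$

We claim that

$$
\frac2k\,I(W)\ge(s-1+\tau)\|W\|^2-3\Delta.\tag{7}
$$

Let $W_b$ be the restriction of $W$ to features whose line has direction $b$, and put

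$$
\mathcal E(W)=\sum_b\mathbb E_{x,i}\big|W_b(x)-W_b(x^{(b,i)})\big|^2.
$$

If $b'\ne b$ and $i\ne0$, flipping $(b',i)$ changes the line $\ell_b(\mathrm{syn}(x))$. The vectors $W_b(x)$ and $W_b(x^{(b',i)})$ then have disjoint supports. Using (2) and $k\ge s/\tau$, we obtain

$$
\frac2k\,I(W)\ge\frac12\mathcal E(W)+(s-1)\Big(1-\frac1k\Big)\|W\|^2\ge\frac12\mathcal E(W)+(s-1-\tau)\|W\|^2.\tag{8}
$$

Let $a(x)$ maximize $\psi(x,\cdot)$, and let $W^0(x)=\psi_*(x)\,e(x,a(x))$. Then $s\,\mathcal E(W^0)=\sum_b\mathcal E_b$, where, with $x'=x^{(b,i)}$,

$$
\mathcal E_b=\mathbb E_{x,i}\Big[(\psi_*(x)-\psi_*(x'))^2+2\psi_*(x)\psi_*(x')\,\mathbf 1\{a_b(x)\ne a_b(x')\}\Big].
$$

In particular, $\mathcal E_b$ is at least each of $\mathbb E(\psi_*(x)-\psi_*(x'))^2$ and $\mathbb E[\psi_*(x)^2\mathbf 1\{a_b(x)\ne a_b(x')\}]$.

Choose $x$ and $i_1,\dots,i_s$ independently and uniformly. Obtain $\tilde x$ from $x$ by flipping all the coordinates $(b,i_b)$. Obtain $\tilde x_{[b]}$ in the same way, omitting the $b$-th flip.

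For fixed $x$, the point $\xi=\mathrm{syn}(\tilde x)$ is uniform on the grid, and $\tilde x_{[b]}$ is determined by the line $\ell_b(\xi)$. Hence

$$
A_x(\ell_b(\xi))=a_b(\tilde x_{[b]})
$$

defines an assignment to all lines.

Let $\mathcal B$ be the event that $a_b(\tilde x)\ne a_b(\tilde x_{[b]})$ for some $b$. Outside $\mathcal B$, the assignment $A_x$ satisfies $\xi$, because $a(\tilde x)\in R_\xi$. Lemma 3 therefore gives $\Pr(\mathcal B\mid x)\ge\eta$ for every $x$. It follows that

$$
\eta\|\psi_*\|^2\le\mathbb E[\psi_*(x)^2\mathbf 1_{\mathcal B}]\le2\,\mathbb E[\psi_*(\tilde x)^2\mathbf 1_{\mathcal B}]+2\,\mathbb E(\psi_*(x)-\psi_*(\tilde x))^2\le(2+2s)\sum_b\mathcal E_b.
$$

For the first term in the last step, use a union bound and the fact that $(\tilde x,\tilde x_{[b]})$ is a uniform edge in block $b$. For the second, use Cauchy–Schwarz along the $s$ flips. Thus

$$
\mathcal E(W^0)\ge\frac{\eta}{4s^2}\|\psi_*\|^2=8\tau(\|W\|^2-\Delta).
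$$

Both $W^0$ and $W-W^0$ have nonnegative entries, so $\|W-W^0\|^2\le\|W\|^2-\|W^0\|^2=\Delta$. Since $\mathcal E(\cdot)\le4\|\cdot\|^2$, we get $\mathcal E(W^0)\le2\mathcal E(W)+8\Delta$. Therefore $\frac12\mathcal E(W)\ge2\tau\|W\|^2-3\Delta$. Together with (8), this proves (7).

**Step 2: summing over copies.** Fix a copy $j$. In every other copy $j'$, fix the site $x_{j'}$ and a feature $o_{j'}$. The corresponding slice of $F$ is a function of $x_j$ of the form treated in Step 1, with weights

$$
\psi_{j,o}(a)=\sum_{\mathbf a:\,a^j=a}\nu_{\mathbf x}(\mathbf a)\prod_{j'\ne j}e(x_{j'},a^{j'})_{o_{j'}}.
$$

Denote the slice by $W_{j,o}$, suppressing $\mathbf x$. Sum (7) over $o$, average over the other sites, and sum over $j$. This gives

$$
\frac2k\,I(F)\ge T(s-1+\tau)\|F\|^2-3\,\mathbb E_{\mathbf x}[\Delta_1(\mathbf x)+\Delta_2(\mathbf x)],\tag{9}
$$

where

$$
\Delta_1=\sum_{j,o}\Big(|W_{j,o}|^2-\sum_a\psi_{j,o}(a)^2\Big),\qquad\Delta_2=\sum_{j,o}\Big(\sum_a\psi_{j,o}(a)^2-\max_a\psi_{j,o}(a)^2\Big).
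$$

**Step 3: bounding the error terms.** Fix $\mathbf x$, and let $m_{\mathbf x}$ be the number of members at this site. We show that

$$
\Delta_1(\mathbf x),\ \Delta_2(\mathbf x)\le s\,|F(\mathbf x)|^2\ln m_{\mathbf x}.\tag{10}
$$

For $\Delta_1$, draw $\mathbf a,\mathbf a'$ independently from $\nu_{\mathbf x}$. Let $J$ be the number of copies in which they differ, and let $\Gamma=\langle e(\mathbf x,\mathbf a),e(\mathbf x,\mathbf a')\rangle$. Expanding the squares gives $\Delta_1=\mathbb E[\Gamma J]$.

Distinct labels in one copy have inner product at most $1-1/s$, so $0\le\Gamma\le e^{-J/s}$. Also,

$$
\mathbb E\Gamma=|F(\mathbf x)|^2\ge\sum_{\mathbf a}\nu_{\mathbf x}(\mathbf a)^2\ge1/m_{\mathbf x}.\tag{11}
$$

Concavity of $v\ln(1/v)$ now gives $\Delta_1\le s\,\mathbb E[\Gamma\ln(1/\Gamma)]\le s|F(\mathbf x)|^2\ln m_{\mathbf x}$.

For $\Delta_2$, consider one slice $W$ with weights $\psi$. Its entry in direction $b$ with symbol $\alpha$ is

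$$
W(b,\alpha)=s^{-1/2}\sum_{a:\,a_b=\alpha}\psi(a).
$$

Let $\alpha_b^*$ maximize $W(b,\cdot)$. At most one label agrees with $\alpha^*_b$ for every $b$. Hence

$$
\sum_a\psi(a)^2-\max_a\psi(a)^2\le\sum_b\sum_{a:\,a_b\ne\alpha^*_b}\psi(a)^2\le s\sum_b\sum_{\alpha\ne\alpha_b^*}W(b,\alpha)^2.\tag{12}
$$

Draw a feature tuple with probability proportional to the square of its entry in $F(\mathbf x)$. It is described by its directions $B=(B_1,\dots,B_T)$ and its symbols $Y=(Y_1,\dots,Y_T)$. Summed over $o$, the right side of (12) equals $s|F(\mathbf x)|^2$ times the error probability of the best guess of $Y_j$ from $(B,Y_{-j})$.

Every distribution satisfies $1-p_{\max}\le\ln(1/p_{\max})\le H$, where $H$ is its entropy. So this error probability is at most $H(Y_j\mid B,Y_{-j})$. By the chain rule,

$$
\sum_jH(Y_j\mid B,Y_{-j})\le H(Y\mid B)\le\ln m_{\mathbf x}.
$$

The last inequality holds because, given $B$, each member contributes just one possible value of $Y$. This proves (10).

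**Step 4: conclusion.** We have $\mathbb Em_{\mathbf x}\le\beta$ and $|F(\mathbf x)|\le1$. By (11), $\|F\|^2\ge1/\beta$. Jensen's inequality gives

$$
\frac{\mathbb E[|F(\mathbf x)|^2\ln m_{\mathbf x}]}{\|F\|^2}\le\ln\frac{\mathbb E[|F(\mathbf x)|^2m_{\mathbf x}]}{\|F\|^2}\le2\ln\beta.
$$

Combining this with (9) and (10),

$$
\frac{2I(F)}{k\|F\|^2}\ge T(s-1+\tau)-12s\ln\beta.
$$

Finally, apply Jensen's inequality to (6), with weights $|\widehat F(S)|^2/\|F\|^2$:

$$
Q(\mu)\ge4^{-sT}\|F\|^2\,2^{2I(F)/(k\|F\|^2)}\ge Q_0\,2^{\tau T}\beta^{-1-12s\ln2}\ge Q_0\,2^{\tau T}\beta^{-10s}.\qquad∎
$$

### A.5 Proof of Theorem 2

Given a graph on $n$ vertices, create one coordinate for each edge, with entry $+1$ for one endpoint and $-1$ for the other. Give vertex $i$ a further $n-\deg(i)$ private coordinates equal to $1$. The resulting vectors $b_i$ satisfy

$$
\Big|\sum_{i\in Z}b_i\Big|^2=n|Z|-2\,\mathrm{edges}(Z).
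$$

Place the centers at $(\theta b_i/n,\sigma)$. As in Appendix A.2, the divergence equals $D_0+\mathbb Eh(L)$, where now $L=|Z|^{-1}\sum_{i\in Z}\Lambda_{b_i/n}$. By Lemma 1,

$$
D_f(p\|q_Z)=D_0+\frac{\kappa\theta^2}{n^2|Z|^2}\Big|\sum_{i\in Z}b_i\Big|^2+O(\theta^3).\tag{13}
$$

**Part (a).** Take an $M$-clique together with $2M$ isolated vertices. Give each clique vertex one extra private coordinate equal to $1$. Equation (13) still holds.

A partial ensemble of total mass $a=|Z|/M$ has objective $a\,\mathrm{KL}(q_Z\|p)+a\ln a$. Suppose that only isolated vertices have been chosen so far. For small $\theta$, equation (13) shows that every unused isolated vertex has strictly larger gain than every clique vertex. At least $M$ isolated vertices remain, so Random Greedy chooses one of them again.

An $M$-set with $j$ clique vertices has $|\sum b_i|^2=nM+j(2-j)$. This quantity is $nM$ for the output, $nM+1$ at its maximum, and $nM-M(M-2)$ at its minimum. As $\theta\to0$, the largest $\gamma$ for which (1) holds therefore tends to $1/(M-1)^2$.

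**Part (b).** Let $M$ be the required subgraph size, and take $\theta=n^{-6}$. On $M$-sets, (13) becomes

$$
D_f(p\|q_Z)=\text{const}-\frac{2\kappa\theta^2}{n^2M^2}\big(\mathrm{edges}(Z)+O(n^{-2})\big).
$$

Let $E^*$ be the largest number of edges in an $M$-set. We may assume $E^*\ge1$. For large $n$, inequality (1) implies

$$
\mathrm{edges}(\hat Z)\ge\gamma E^*-O(n^{-2})\ge\gamma E^*/2.
$$

Manurangsi (2026, Theorem 1) proves the following under Almost-ETH, for every $\delta'\in(0,1)$. No polynomial-time algorithm distinguishes graphs with an $M$-clique from graphs in which every $M$-vertex subgraph has density at most $2^{-(\log n)^{1-\delta'}}$. Taking $\delta'=\delta/2$ completes the proof. ∎

### A.6 Proof of Proposition 1

Let $Z^*$ be optimal, and put $b=1/\beta$ and $\lambda(a)=a\ln a$. After $j$ steps, the current function $q_j$ has mass $a_j=j/(\beta M)$.

The greedy increment is at most the average increment over $Z^*$. Since the integrand of $\Phi$ is convex, its increments are superadditive. Thus

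$$
\Phi(q_{j+1})-\Phi(q_j)\le\frac{\Phi(q_j+b\,q_{Z^*})-\Phi(q_j)}M\le\frac{b\,\mathrm{OPT}+\lambda(a_j+b)-\lambda(a_j)}M.
$$

The second inequality uses convexity of the KL divergence and the identity $\Phi(aq)=a\,\mathrm{KL}(q\|p)+\lambda(a)$ for densities $q$.

Sum over $j$, using $a_j+b=a_{j+M}$ and the fact that $\lambda(1+a)-\lambda(a)$ is increasing:

$$
\Phi(q_{\beta M})-\mathrm{OPT}\le\frac1M\sum_{j<M}\big(\lambda(1+a_j)-\lambda(a_j)\big)\le\lambda(1+b)-\lambda(b)\le\frac{1+\ln(1+\beta)}\beta.\qquad∎
$$

If each increment is known only within $\varepsilon/(\beta M)$, the bound increases by at most $2\varepsilon$. The function $\ln(q_j/p)$ has Lipschitz constant at most $\max_{v\in V}|v|+|r|\sqrt t$, whose square bounds its variance under each kernel. When this quantity is polynomially bounded, as it is in the instances of Theorem 1, sampling achieves the required accuracy with high probability in polynomial time.
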